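\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mem}{\mathfrak{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Arithmetic of Memory]{The Arithmetic of Memory in $p$-Adic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many bits a recurrent $p$-adic neural network with a fixed excitatory radial kernel can store as its total coupling $\lambda$ tends to infinity. The answer depends on the parity of $p$ and on the arithmetic of the kernel. For the power-law kernel of order $\alpha$, the logarithm of the number of sign patterns of stable states is $O((\lambda/\log\lambda)^{1/\alpha})$. This order is attained if $p=2$ or $\alpha<1$. If $p$ is odd and $\alpha\geq2$ is an integer, then for every $\lambda>1$ the only stable states are two constants, although the number of states grows at least exponentially in $\lambda^{1/\alpha}$. This is a $p$-adic counterpart of the Casten--Holland--Matano theorem, and arbitrarily small changes of $\alpha$ destroy it: the maximal order is attained for a dense set of exponents. Finally, for odd $p$, almost every kernel whose coefficients decay like a suitable power of a factorial has bounded memory, whereas for $p=2$ no such kernel does.
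\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Z\'{u}\~{n}iga-Galindo \cite{Z} studies recurrent networks whose neurons are the $p$-adic integers $\Zp$. For nonnegative radial kernels he proves that two stable states appear when the total coupling $\lambda$ crosses $1$. He obtains $2^{p^{l}}$ stable states when the balls of radius $p^{-l}$ interact weakly with each other, and calls the binary logarithm of the number of stable states the memory of the network.

For a fixed kernel, the hypothesis of weak interaction can hold only for a bounded range of $l$, however large $\lambda$ is. Outside this range, the experiments of \cite[Section 9.2]{Z} find far fewer than $2^{p^{l}}$ stable states. This suggests a question: \emph{can a network with a fixed kernel be made to store arbitrarily many bits by increasing $\lambda$, and at what rate?}

In the theorems of \cite{Z}, all primes behave alike. We show that for this question they do not. A ball of $\mathbb{Z}_{2}$ can be divided into two open sets of equal measure, and opposite activities on these sets cancel when seen from outside. For odd $p$ no such division exists. Every pattern then has a nonzero mean, and its stability depends on cancellations among the means at different levels of the tree.

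\subsection{The model}
Let $\bP_{j}f(x)$ be the average of $f$ over $x+p^{j}\Zp$ for the Haar probability measure. Given numbers $c_{j}>0$ with sum $1$, put
\[
\T=\sum_{j\geq0}c_{j}\bP_{j},\qquad A_{l}=\sum_{j\geq l}c_{j}.
\]
Then $\T$ is the convolution with the radial function $k=\sum_{j}c_{j}p^{j}1_{p^{j}\Zp}\in L^{1}(\Zp)$. Following \cite[Section 10.6]{Z}, we consider the network with zero input
\begin{equation}
\partial_{t}\bh=-\bh+\lambda\T(\tanh\bh),\qquad\lambda>1.\label{Dynamics}
\end{equation}

Our main example is the \emph{power-law kernel of order $\alpha>0$}, for which we use the notation
\begin{equation}
c_{j}=(1-r)r^{j},\qquad A_{l}=r^{l},\qquad r=p^{-\alpha},\qquad q=\frac{1}{pr}=p^{\alpha-1}.\label{Power}
\end{equation}
In this case $\T$ is the Bessel potential with symbol $\max\{1,|\xi|_{p}\}^{-\alpha}$; see \cite{Taibleson}. For $\alpha\neq1$, $k(y)$ is an affine function of $|y|_{p}^{\alpha-1}$. The kernel is bounded exactly when $\alpha>1$. It is square integrable, as assumed in \cite{Z}, when $\alpha>1/2$, but we do not need this restriction.

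\subsection{Terminology}
A \emph{state} is a solution $\bh\in L^{2}(\Zp)$ of $\bh=\lambda\T(\tanh\bh)$. The linearization of (\ref{Dynamics}) at $\bh$ is $-1+\lambda\T D$, where $D$ denotes the function $\cosh^{-2}\bh$ and also the multiplication by it. The state is \emph{stable} if the spectrum of this operator lies in $\{\mathrm{Re}\,z<0\}$, and \emph{semistable} if it lies in $\{\mathrm{Re}\,z\leq0\}$.

A \emph{pattern} is a locally constant function $\sigma:\Zp\rightarrow\{\pm1\}$. With the convention $\sgn0=1$, the sign of every state is a pattern (Lemma \ref{Lemma_constant}). We define the \emph{memory} by
\[
\Mem(\lambda)=\log_{2}\#\{\sgn\bh;\ \bh\text{ is a stable state}\}.
\]
In \cite{Z} the stable states themselves are counted. Our lower bounds apply to that count as well. For bounded kernels and for $\alpha=1$, the two counts are equal when $\lambda$ is large (Proposition \ref{Prop_limit}).

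\subsection{Main results}
The first four results concern the power-law kernels.
\begin{enumerate}
\item For all $p$ and $\alpha$, $\Mem(\lambda)=O((\lambda/\log\lambda)^{1/\alpha})$ (Theorem \ref{Theorem_upper}). We say that the memory is \emph{maximal} if also $\Mem(\lambda)\geq c(\lambda/\log\lambda)^{1/\alpha}$ for some $c>0$ and all large $\lambda$.
\item The memory is maximal if $p=2$ or $\alpha<1$ (Theorem \ref{Theorem_maximal}).
\item If $p$ is odd and $\alpha\in\{2,3,\ldots\}$, the network has exactly two stable states for \emph{every} $\lambda>1$ (Theorem \ref{Theorem_bit}). The same holds for $\alpha=1+\log_{p}4$, so the bound $1$ in (2) cannot be replaced by a larger constant independent of $p$.
\item If $p$ is odd, the memory is maximal for a dense set of $\alpha\in(0,\infty)$. For a dense $G_{\delta}$ set of $\alpha$, it equals $\lambda^{1/\alpha+o(1)}$ along a sequence $\lambda\rightarrow\infty$ (Theorem \ref{Theorem_resonance}).
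\end{enumerate}
For example, when $p=3$ the network stores one bit for $\alpha=3$ and for $\alpha=4$, while its memory is maximal for an explicit exponent $\alpha\approx3.31$ (Example \ref{Example_three}).

The last result concerns kernels that are typical in the sense of measure. If $p$ is odd and the $c_{j}$ are independent random numbers of size $(j!)^{-p-4}$, then almost surely the number of stable states is eventually constant and finite (Theorem \ref{Theorem_typical}). For $p=2$ it tends to infinity for every choice of positive $c_{j}$.

\subsection{Organization}
Section \ref{Section_related} discusses earlier work. Section \ref{Section_patterns} gives a recursion for patterns on the tree, and Section \ref{Section_frozen} relates patterns to stable states. Sections \ref{Section_bit}, \ref{Section_maximal} and \ref{Section_typical} treat networks with one bit, networks with maximal memory, and random kernels. Section \ref{Section_discussion} lists what remains open.

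\section{\label{Section_related}Related work}

\subsection{$p$-Adic networks}
The closest results are those of \cite{Z}: the bifurcation at $\lambda=1$ \cite[Theorem 8.3]{Z}, the count for kernels $a\bP_{l}+b\bP_{0}$ with small $b$ \cite[Theorem 8.7]{Z}, and its extension in \cite[Section 10.6]{Z}. In our normalization, that extension and the accompanying \cite[Conjecture 10.1]{Z} both require $A_{l}>1/2$. They therefore give lower bounds that stay bounded as $\lambda\rightarrow\infty$. Stationary solutions with arbitrary interfaces were constructed in \cite{Z-reaction} for $p$-adic versions of the equations of Bates and Chmaj \cite{Bates-Chmaj}. There a strong pointwise reaction term makes each point bistable by itself. Equation (\ref{Dynamics}) has no such term.

\subsection{Hierarchical ferromagnets and analog networks}
The state equation is a mean-field equation for a ferromagnet of Dyson type \cite{Dyson}. For the binary Dyson model, Agliari et al.\ \cite{Agliari} showed that two oppositely magnetized halves form a stable configuration, and noted that the halving can be repeated. These are the patterns that we use for $p=2$. Den Hollander and Jovanovski \cite{dHJ} computed energy barriers on hierarchical lattices along a path that fills the balls one after another. Their formulas distinguish even and odd branching numbers, and configurations of this kind enter Lemma \ref{Lemma_digits}. Zero-temperature metastable states on Cayley trees are counted in \cite{SKR}, and the effect of the gain on the number of attractors of random analog networks is studied in \cite{WMW}. Lemma \ref{Lemma_lift} is a quantitative form of Hopfield's high-gain argument \cite{Hopfield}. We know of no earlier result in which the number of stable states depends on the arithmetic of the decay exponent.

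\subsection{Stable patterns on Euclidean domains}
Bifurcations for convolution equations of this type on tori are analyzed in \cite{CES}. For $\alpha=2$, the Euclidean analogue of our state equation is $-\Delta h+h=\lambda\tanh h$. Casten and Holland \cite{Casten-Holland} and Matano \cite{Matano} proved that scalar equations of this form, with Neumann conditions on a bounded convex domain, have no stable nonconstant solutions. They test the linearization with derivatives of the solution. Our states are locally constant, and Theorem \ref{Theorem_bit} rests on a congruence instead.

\section{\label{Section_patterns}Patterns on the tree}

\subsection{Balls and averages}
A \emph{ball of level $l$} is a coset of $p^{l}\Zp$. Its measure is $p^{-l}$. We write $\D^{l}$ for the space of functions that are constant on these balls, so that $\bP_{l}$ is the orthogonal projection onto $\D^{l}$. We shall use the bound
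\begin{equation}
\Vert\bP_{j}f\Vert_{\infty}\leq p^{j}\Vert f\Vert_{1}.\label{L1}
\end{equation}
The operator $\T$ is self-adjoint and positive on $L^{2}(\Zp)$, has norm $1$, preserves pointwise inequalities, and fixes the constants. If $f\in\D^{l}$ and $\bP_{l-1}f=0$, then $\T f=A_{l}f$.

The \emph{depth} of a pattern $\sigma$ is the least $d$ with $\sigma\in\D^{d}$. Its \emph{mean} and its \emph{margin} are
\[
m(\sigma)=\int_{\Zp}\sigma(x)\,dx,\qquad\kappa(\sigma)=\min_{x\in\Zp}\sigma(x)\,\T\sigma(x).
\]
We call $\sigma$ \emph{frozen} if $\kappa(\sigma)>0$. If $p$ is odd, the mean of a pattern in $\D^{d}$ is an odd multiple of $p^{-d}$.

\subsection{The interval of a pattern}
Given patterns $\tau_{0},\ldots,\tau_{p-1}$, let $\sigma=[\tau_{0},\ldots,\tau_{p-1}]$ be the pattern with $\sigma(i+py)=\tau_{i}(y)$ for $y\in\Zp$. Every pattern has this form. Put $\T_{j}=\sum_{l\geq0}c_{j+l}\bP_{l}$. Since $\bP_{l+1}\sigma(i+py)=\bP_{l}\tau_{i}(y)$, we have
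\begin{equation}
\T_{j}\sigma(i+py)=c_{j}m(\sigma)+\T_{j+1}\tau_{i}(y).\label{Field}
\end{equation}
The constant external fields in which $\sigma$ is frozen form an open interval, possibly empty:
\[
I_{j}(\sigma)=\{t\in\R;\ \sigma\cdot(t+\T_{j}\sigma)>0\text{ on }\Zp\},\qquad I(\sigma)=I_{0}(\sigma).
\]
For $\rho>0$, we have $\kappa(\sigma)\geq\rho$ if and only if $(-\rho,\rho)\subset I(\sigma)$. By (\ref{Field}),
\begin{equation}
I_{j}(\sigma)+c_{j}m(\sigma)=\bigcap_{i=0}^{p-1}I_{j+1}(\tau_{i}).\label{Recursion}
\end{equation}
Since $|\T_{j}\tau|\leq A_{j}$, every nonconstant pattern $\tau$ satisfies
\begin{equation}
I_{j}(\tau)\subset(-A_{j},A_{j})=I_{j}(1)\cap I_{j}(-1).\label{Inclusion}
\end{equation}

Suppose that $p$ is odd. Let $a,b$ be integers with $1\leq a\leq p$, $|b|\leq p-a$ and $a+b$ odd. We denote by $S_{a,b}\tau$ the pattern $[\tau,\ldots,\tau,1,\ldots,1,-1,\ldots,-1]$ that has $a$ copies of $\tau$, followed by $p-a$ constants with sum $b$.

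\begin{lemma}
\label{Lemma_S}For the power-law kernel and a nonconstant pattern $\tau$,
\[
m(S_{a,b}\tau)=\frac{a\,m(\tau)+b}{p},\qquad I(S_{a,b}\tau)=rI(\tau)-(1-r)\,m(S_{a,b}\tau).
\]
\end{lemma}

\begin{proof}
The first formula is clear. By (\ref{Inclusion}), the constants can be omitted from the intersection in (\ref{Recursion}). Finally $I_{1}(\tau)=rI(\tau)$, because $\T_{1}=r\T$.
\end{proof}

\section{\label{Section_frozen}Stable states and frozen patterns}

\subsection{Basic estimates}
We define $L=L(\lambda)\geq0$ by $\lambda A_{L}\geq1>\lambda A_{L+1}$. We write $\osc_{B}f=\sup_{B}f-\inf_{B}f$.

\begin{lemma}
\label{Lemma_constant}Every state $\bh$ belongs to $\D^{L}$, and $\osc_{B}\bh\leq2\lambda A_{l+1}$ for every ball $B$ of level $l$.
\end{lemma}

\begin{proof}
The series $\bh=\lambda\sum_{j}c_{j}\bP_{j}(\tanh\bh)$ converges uniformly, so $\bh$ is continuous. Its terms with $j\leq l$ are constant on $B$. Hence
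\[
\osc_{B}\bh\leq\lambda A_{l+1}\osc_{B}(\tanh\bh)\leq\lambda A_{l+1}\min\{2,\osc_{B}\bh\}.
\]
For $l=L$ this forces $\osc_{B}\bh=0$.
\end{proof}

\begin{lemma}
\label{Lemma_stability}If $\bh$ is semistable, then
\begin{equation}
\lambda\int_{\Zp}D\,(\T f)^{2}\,dx\leq\langle f,\T f\rangle\qquad\text{for all }f\in L^{2}(\Zp).\label{Form}
\end{equation}
In particular,
\begin{equation}
\Vert\sgn\bh-\tanh\bh\Vert_{1}\leq\int_{\Zp}D\,dx\leq\frac{1}{\lambda}.\label{Saturation}
\end{equation}
\end{lemma}

\begin{proof}
The operator $\T D$ and the self-adjoint operator $\T^{1/2}D\T^{1/2}$ have the same nonzero spectrum. Thus semistability gives $\lambda\T^{1/2}D\T^{1/2}\leq1$, and evaluating at $\T^{1/2}f$ gives (\ref{Form}). For (\ref{Saturation}), take $f=1$ and use $1-|\tanh s|\leq1-\tanh^{2}s$.
\end{proof}

\begin{lemma}
\label{Lemma_lift}If $\lambda\geq30$ and $\lambda\kappa(\sigma)\geq\log\lambda$, there is a stable state $\bh$ with $\sgn\bh=\sigma$.
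\end{lemma}

\begin{proof}
Let $d$ be the depth of $\sigma$, and let $C=\{\bh\in\D^{d};\ \Vert\bh-\lambda\T\sigma\Vert_{\infty}\leq1\}$. For $\bh\in C$ we have $\sigma\bh\geq\log\lambda-1>0$. Therefore $\sgn\bh=\sigma$ and
\[
|\sigma-\tanh\bh|\leq\cosh^{-2}\bh\leq4e^{2}\lambda^{-2}<\lambda^{-1}.
\]
It follows that $\bh\mapsto\lambda\T(\tanh\bh)$ maps the compact convex set $C$ into itself. By Brouwer's theorem it has a fixed point, which is stable because $\Vert\lambda\T D\Vert<1$.
\end{proof}

\subsection{The limit of large coupling}

\begin{proposition}
\label{Prop_limit}Suppose that $k$ is bounded, or that it is the power-law kernel of order $1$. For large $\lambda$, distinct semistable states have distinct signs. If $k$ is bounded, these signs are frozen for large $\lambda$, and the number of stable states tends to the number, finite or infinite, of frozen patterns.
\end{proposition}

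\begin{proof}
Let $\bh$ be semistable and let $B$ be a ball of level $L$. On $B$, the function $D$ is constant, and $\T1_{B}$ equals a constant $b\geq p^{-L}\sum_{j\leq L}c_{j}p^{j}$. Taking $f=1_{B}$ in (\ref{Form}), we obtain on $B$
\[
D\leq\frac{1}{\lambda b}\leq\frac{p^{L}A_{L}}{\sum_{j\leq L}c_{j}p^{j}}.
\]
As $\lambda\rightarrow\infty$ we have $L\rightarrow\infty$, and the right side tends to $0$. Indeed, if $\Vert k\Vert_{\infty}=\sum_{j}c_{j}p^{j}$ is finite, then $p^{L}A_{L}\leq\sum_{j\geq L}c_{j}p^{j}\rightarrow0$. If $\alpha=1$, the right side is $((1-r)(L+1))^{-1}$. Thus $\min|\bh|\rightarrow\infty$, uniformly over the semistable states.

Suppose that $\bh_{1}\neq\bh_{2}$ are semistable, have the same sign, and satisfy $|\bh_{i}|\geq1$. Put $f=\lambda(\tanh\bh_{1}-\tanh\bh_{2})$, so that $\T f=\bh_{1}-\bh_{2}$. The function $\tanh^{\prime}=\cosh^{-2}$ is strictly convex on $[1,\infty)$ and on $(-\infty,-1]$. Its average over a subinterval is therefore less than the average of its values at the endpoints, and
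\[
\langle f,\T f\rangle<\lambda\int_{\Zp}\frac{D_{1}+D_{2}}{2}\,(\T f)^{2}\,dx.
\]
This contradicts (\ref{Form}).

If $k$ is bounded and $\sigma=\sgn\bh$, then (\ref{Saturation}) gives $\Vert\bh-\lambda\T\sigma\Vert_{\infty}\leq\Vert k\Vert_{\infty}$. Hence $\sigma$ is frozen once $\min|\bh|>\Vert k\Vert_{\infty}$. Conversely, by Lemma \ref{Lemma_lift}, each frozen pattern is the sign of a stable state for all large $\lambda$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}
\label{Theorem_upper}For the power-law kernel of order $\alpha>0$ and any prime $p$, $\Mem(\lambda)=O((\lambda/\log\lambda)^{1/\alpha})$ as $\lambda\rightarrow\infty$.
\end{theorem}

\begin{proof}
Let $n$ be the least integer with $8\lambda r^{n+1}\leq\log\lambda$. For large $\lambda$ we have $1\leq n\leq L$ and
\[
p^{n}<(8\lambda/\log\lambda)^{1/\alpha},\qquad p^{L}\leq\lambda^{1/\alpha}.
\]
Let $\bh$ be stable, and call a ball of level $n$ \emph{mixed} if $\sgn\bh$ is not constant on it. On a mixed ball, Lemma \ref{Lemma_constant} gives $|\bh|\leq\frac{1}{4}\log\lambda$, so $D\geq e^{-2|\bh|}\geq\lambda^{-1/2}$. By (\ref{Saturation}), the mixed balls have total measure at most $\lambda^{-1/2}$.

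To specify $\sgn\bh$, it suffices to declare each ball of level $n$ positive, negative or mixed, and to give the signs on the balls of level $L$ inside the mixed ones. Hence $\Mem(\lambda)\leq p^{n}\log_{2}3+\lambda^{-1/2}p^{L}$.
\end{proof}

\section{\label{Section_bit}Networks with one bit of memory}

For $\lambda>1$, let $s_{\lambda}$ be the positive solution of $s=\lambda\tanh s$. The constants $\pm s_{\lambda}$ are states. They are stable, because the concavity of $\tanh$ gives $\lambda\cosh^{-2}s_{\lambda}<1$; compare \cite[Theorem 8.3]{Z}.

\begin{theorem}
\label{Theorem_bit}Let $p$ be odd, and consider the power-law kernel of order $\alpha$. Suppose that $q=p^{\alpha-1}$ is an integer with $q\geq p$, or an even integer with $q\geq4$. Then, for every $\lambda>1$, the only semistable states are the constants $\pm s_{\lambda}$. In particular, this holds for every integer $\alpha\geq2$.
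\end{theorem}

\begin{proof}
Let $\bh$ be semistable, and suppose that $\sigma=\sgn\bh$ has depth $d\geq1$. Choose a ball $B$ of level $d-1$ on which $\sigma$ is not constant. By Lemma \ref{Lemma_constant} we have $d\leq L$, so $a:=\lambda r^{d}\geq1$. Let $X$ and $Y$ be the constant values on $B$ of
\[
\lambda(1-r)\sum_{j<d}r^{j}\bP_{j}(\tanh\bh)\qquad\text{and}\qquad\lambda(1-r)\sum_{j<d}r^{j}\bP_{j}\sigma,
\]
respectively. The state equation gives $|\bh-X|\leq a$ on $B$. Since $\bh$ takes a negative and a nonnegative value on $B$, it follows that $|X|\leq a$. By (\ref{L1}), (\ref{Saturation}) and $q\geq3$,
\[
|X-Y|\leq\sum_{j\geq0}(rp)^{j}=\frac{q}{q-1}\leq\frac{3}{2}.
\]
Therefore
\begin{equation}
|Y|\leq a+\tfrac{3}{2}\leq\tfrac{5}{2}\,a.\label{Y_small}
\end{equation}

On the other hand, for $1\leq i\leq d$, the value of $\bP_{d-i}\sigma$ on $B$ is $n_{i}p^{-i}$, where $n_{i}$ is a sum of $p^{i}$ signs. Hence
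\[
Y=a(1-r)\sum_{i=1}^{d}n_{i}q^{i}=a\Bigl(q-\frac{1}{p}\Bigr)\bigl(n_{1}+n_{2}q+\cdots+n_{d}q^{d-1}\bigr).
\]
The integer $n_{1}$ is odd, and $|n_{1}|\leq p-2$ because $\sigma$ is not constant on $B$. Under either hypothesis, $q$ does not divide $n_{1}$. The last factor is thus a nonzero integer, and $|Y|\geq\frac{8}{3}a$. This contradicts (\ref{Y_small}).

Thus $\sigma$ is constant. Replacing $\bh$ by $-\bh$ if necessary, we may assume that $\bh\geq0$. By (\ref{Saturation}), $\bh$ is not identically zero, so $\min\bh\geq\lambda c_{0}\int\tanh\bh\,dx>0$. The state equation also gives
\[
\min\bh\geq\lambda\tanh(\min\bh),\qquad\max\bh\leq\lambda\tanh(\max\bh).
\]
Hence $\max\bh\leq s_{\lambda}\leq\min\bh$.
\end{proof}

\begin{remark}
These networks have many states. Let $n\geq1$ satisfy $\lambda r^{n}>1$, and let $g\in\D^{n}$ take values in $\{-1,0,1\}$ and satisfy $\bP_{n-1}g=0$. Then $\T g=r^{n}g$, so $s_{\lambda r^{n}}\,g$ is a state. There are at least $3^{p^{n-1}}$ such functions $g$. Taking $n$ as large as possible gives at least $3^{p^{-2}\lambda^{1/\alpha}}$ states when $\lambda>p^{\alpha}$. Under the hypotheses of Theorem \ref{Theorem_bit}, the linearization has a positive eigenvalue at all states but two.
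\end{remark}

\section{\label{Section_maximal}Networks with maximal memory}

Throughout this section, the kernel is given by (\ref{Power}).

\subsection{Counting by symmetry}

\begin{lemma}
\label{Lemma_count}(i) Let $\lambda\geq30$. If $\lambda\kappa(\sigma)\geq\log\lambda$ and $\sigma$ is nonconstant on $N$ balls of the same level, then $\Mem(\lambda)\geq N$.

(ii) Suppose that there is $c>0$ such that, for every $n\geq0$, some pattern with margin at least $cr^{n}$ is nonconstant on $p^{n}$ balls of the same level. Then the memory is maximal.
\end{lemma}

\begin{proof}
(i) For each of the $N$ balls, choose a translation of the ball onto itself that changes $\sigma$. Apply these translations on any subfamily of the balls, and the identity elsewhere. The resulting bijection of $\Zp$ permutes the balls of each level, so composition with it commutes with $\T$. We obtain $2^{N}$ distinct patterns with the same margin, and Lemma \ref{Lemma_lift} applies to each of them.

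(ii) Apply (i) with the largest $n$ such that $\lambda cr^{n}\geq\log\lambda$. For this $n$ we have $p^{n+1}>(c\lambda/\log\lambda)^{1/\alpha}$.
\end{proof}

\subsection{Patterns built from digit expansions}
Let $p$ be odd. For real $u$, let $f(u)\in(-1,1]$ be congruent to $pu$ modulo $2$. Then the iterate $f^{j}(u)$ is congruent to $p^{j}u$. Let $Q$ be the set of $u\in(-1,1)$ such that $p^{j}u$ is an odd integer for some $j$. This set is dense in $(-1,1)$. If $u\in Q$ has reduced denominator $p^{d}$, then $d\geq1$, and for $j<d$ the number $f^{j}(u)$ is an element of $Q$ with denominator $p^{d-j}$.

For $u\in(-1,1)\smallsetminus Q$, put $u_{j}=f^{j}(u)$. For $u\in Q$ with denominator $p^{d}$, put $u_{j}=f^{\min\{j,d-1\}}(u)$. In both cases we define
\begin{equation}
\Phi_{u}(r)=\frac{2u-1}{p}+\sum_{j\geq0}u_{j}r^{j+1},\qquad0<r<1.\label{Phi}
\end{equation}
The first two coefficients cannot both vanish, so this analytic function is not identically zero. If $u\notin Q$, then every $f^{j}$ is continuous at $u$, and the denominators of elements of $Q$ tend to infinity as these elements approach $u$. Consequently
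\begin{equation}
\Phi_{u^{\prime}}\rightarrow\Phi_{u}\ \text{ locally uniformly on }(0,1)\quad\text{as }Q\ni u^{\prime}\rightarrow u\notin Q.\label{Continuity}
\end{equation}

\begin{lemma}
\label{Lemma_digits}Let $u\in Q$ have denominator $p^{d}$, and let $n\geq0$. There is a pattern $\sigma_{u,n}$ with mean $(2u-1)/p$ that is nonconstant on $2p^{n}$ balls of level $n+d$, and such that $I(\sigma_{u,n})$ contains the open interval with center $-(1-r)\Phi_{u}(r)$ and radius $2r^{n+d+1}/p$.
\end{lemma}

\begin{proof}
Let $v=u_{d-1}$. Then $pv$ is odd and $|v|\leq1-2/p$, so there is a pattern $\tau$ of depth $1$ with mean $v$. By (\ref{Recursion}), $I(\tau)$ has center $-(1-r)v$ and radius $r$. It therefore contains the interval with center $-v$ and radius $2r/p$.

By Lemma \ref{Lemma_S}, $S_{p,0}$ preserves the mean $v$ and acts on intervals by $t\mapsto rt-(1-r)v$. This map fixes $-v$. Hence $I(S_{p,0}^{\,n}\tau)$ contains the interval with radius $2r^{n+1}/p$ and center
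\[
-v=-(1-r)\sum_{j\geq0}u_{d-1+j}\,r^{j}.
\]
Next, for $i=d-2,\ldots,0$ in this order, apply $S_{1,b}$ with $b=pu_{i}-u_{i+1}$. This $b$ is even and satisfies $|b|<p+1$, so it is admissible. By Lemma \ref{Lemma_S}, the step with index $i$ changes the mean from $u_{i+1}$ to $u_{i}$, multiplies the radius by $r$, and moves the center to $-(1-r)\sum_{j\geq0}u_{i+j}r^{j}$. A final application of $S_{2,-1}$ gives $\sigma_{u,n}$. It contains $2p^{n}$ copies of $\tau$, on balls of level $n+d$.
\end{proof}

\subsection{The prime $2$ and the exponents below $1$}

\begin{theorem}
\label{Theorem_maximal}If $p=2$ or $\alpha<1$, the memory is maximal.
\end{theorem}

\begin{proof}
Let $p=2$, and let $x_{n}$ be the coefficient of $2^{n}$ in the expansion of $x$. The pattern $\sigma(x)=(-1)^{x_{n}}$ is nonconstant on all balls of level $n$, and $\T\sigma=r^{n+1}\sigma$. Thus Lemma \ref{Lemma_count}(ii) applies.

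Now let $p$ be odd and $\alpha<1$, so that $q<1$. Put
\[
\gamma=(1-r)\sum_{i\geq1}q^{i},\qquad\text{so that}\qquad\gamma/q-(1-r)=\gamma.
\]
We construct a nonconstant pattern $\tau$ with
\begin{equation}
\kappa(\tau)>\gamma\,|m(\tau)|,\label{Seed}
\end{equation}
and then fill $\Zp$ with copies of $\pm\tau$.

\emph{Step 1: an initial pattern.} We have $1/2\notin Q$ and $f^{j}(1/2)=\eta^{j}/2$, where $\eta=(-1)^{(p-1)/2}$. Hence $\Phi_{1/2}(r)=r/(2-2\eta r)>0$. Let $u\in Q$ increase to $1/2$. The mean of $\sigma_{u,0}$ is negative and tends to $0$, while by (\ref{Continuity}) the center in Lemma \ref{Lemma_digits} tends to a negative limit. The quotient of the center by the mean thus tends to $+\infty$. So there are a nonconstant pattern $\tau_{0}$ and numbers $g_{0}$ and $\rho_{0}>0$ such that, for $i=0$,
\begin{equation}
g_{i}\geq\gamma,\qquad(g_{i}\mu_{i}-\rho_{i},\ g_{i}\mu_{i}+\rho_{i})\subset I(\tau_{i}),\qquad\text{where }\mu_{i}=m(\tau_{i}).\label{Invariant}
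\end{equation}

\emph{Step 2: moving the interval to the origin.} We use a greedy rule, as for expansions in a noninteger base \cite{Renyi}. Given (\ref{Invariant}), put $a=p$ if $g_{i}\geq p\gamma$, and $a=1$ otherwise. Define
\[
\tau_{i+1}=S_{a,0}\tau_{i},\qquad\rho_{i+1}=r\rho_{i},\qquad g_{i+1}=\frac{g_{i}}{aq}-(1-r).
\]
Then $\mu_{i+1}=a\mu_{i}/p$, and Lemma \ref{Lemma_S} gives the inclusion in (\ref{Invariant}) for $i+1$. Since $g_{i}/a\geq\gamma$, we also have $g_{i+1}\geq\gamma$. The sequence $g_{i}$ is bounded, because $g_{i+1}<rg_{i}$ if $a=p$, and $g_{i+1}<p\gamma/q$ if $a=1$.

The numbers $\varepsilon_{i}=|\mu_{i}|/\rho_{i}>0$ satisfy $\varepsilon_{i+1}=aq\varepsilon_{i}$. Therefore
\[
(1-r)\varepsilon_{i+1}=g_{i}\varepsilon_{i}-g_{i+1}\varepsilon_{i+1}.
\]
Summing over $i$ shows that $\sum_{i}\varepsilon_{i}<\infty$, so $\varepsilon_{i}\rightarrow0$. For large $i$, (\ref{Invariant}) now gives
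\[
\kappa(\tau_{i})\geq\rho_{i}-g_{i}|\mu_{i}|=(\varepsilon_{i}^{-1}-g_{i})|\mu_{i}|>\gamma|\mu_{i}|.
\]
This proves (\ref{Seed}).

\emph{Step 3: filling the tree.} Put $\sigma_{0}=\tau$ and $\sigma_{n+1}=[\sigma_{n},-\sigma_{n},\ldots,-\sigma_{n},\sigma_{n}]$, with alternating signs. Then $\sigma_{n}$ is nonconstant on every ball of level $n$, and $m(\sigma_{n})=p^{-n}m(\tau)$. By (\ref{Field}),
\[
\kappa(\sigma_{n+1})\geq r\kappa(\sigma_{n})-(1-r)p^{-n-1}|m(\tau)|.
\]
Dividing by $r^{n+1}$ and summing, we get $r^{-n}\kappa(\sigma_{n})\geq\kappa(\tau)-\gamma|m(\tau)|>0$. Lemma \ref{Lemma_count}(ii) completes the proof.
\end{proof}

\subsection{Resonant exponents}
For odd $p$, we call $r=p^{-\alpha}$, and also $\alpha$, \emph{resonant} if $\Phi_{u}(r)=0$ for some $u\in Q$. For such $u$, $(1-r)\Phi_{u}(r)$ is a nonzero polynomial with rational coefficients. Every resonant $r$ is therefore algebraic.

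\begin{theorem}
\label{Theorem_resonance}Let $p$ be odd.
\begin{enumerate}
\item[(i)] If $\alpha$ is resonant, the memory is maximal.
\item[(ii)] The resonant exponents are dense in $(0,\infty)$.
\item[(iii)] For all $\alpha$ in a dense $G_{\delta}$ subset of $(0,\infty)$,
\[
\limsup_{\lambda\rightarrow\infty}\frac{\log\Mem(\lambda)}{\log\lambda}=\frac{1}{\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\Phi_{u}(r)=0$, then Lemma \ref{Lemma_digits} gives $\kappa(\sigma_{u,n})\geq2r^{n+d+1}/p$ for every $n$, with $d$ fixed. Apply Lemma \ref{Lemma_count}(ii).

(ii) Let $0<r_{1}<r_{2}<1$, and put $w_{j}=\int_{r_{1}}^{r_{2}}r^{j}dr$. These numbers are positive and summable. For $u\in(-1,1)$ define
\[
\Psi(u)=w_{0}\,\frac{2u-1}{p}+\sum_{j\geq0}w_{j+1}f^{j}(u).
\]
Each $f^{j}$ is left continuous. Its only discontinuities are jumps from $1$ down to $-1$, at the points where $p^{j}u$ is an odd integer. Hence $\Psi$ is left continuous, is continuous outside $Q$, and jumps strictly downward at each point of $Q$. As $u\rightarrow\pm1$, each $f^{j}(u)$ tends to $\pm1$. Thus $\Psi$ is negative near $-1$ and positive near $1$.

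Let $u^{\ast}=\inf\{u;\ \Psi(u)>0\}\in(-1,1)$. Left continuity gives $\Psi(u^{\ast})\leq0$, and then the right limit of $\Psi$ at $u^{\ast}$ is nonnegative. There is no downward jump at $u^{\ast}$, so $u^{\ast}\notin Q$ and
\[
\int_{r_{1}}^{r_{2}}\Phi_{u^{\ast}}(r)\,dr=\Psi(u^{\ast})=0.
\]
Since $\Phi_{u^{\ast}}$ is analytic and not identically zero, it takes both signs on $[r_{1},r_{2}]$. By (\ref{Continuity}), so does $\Phi_{u}$ for $u\in Q$ close to $u^{\ast}$. Hence $[r_{1},r_{2}]$ contains a resonant value.

(iii) For $i\geq1$, let $O_{i}$ be the set of $r\in(0,1)$ such that
\[
|\Phi_{u}(r)|<r^{n+d+1}/p
\]
for some $u\in Q$, with denominator $p^{d}$, and some $n\geq id$. This set is open and contains all resonant values. By (ii), $\bigcap_{i}O_{i}$ is a dense $G_{\delta}$ set.

Let $r\in\bigcap_{i}O_{i}$, and choose $u,d,n$ for each $i$. Lemma \ref{Lemma_digits} gives $\kappa(\sigma_{u,n})\geq r^{n+d+1}/p$. For large $i$, define $\lambda_{i}\geq30$ by $\lambda_{i}^{-1}\log\lambda_{i}=r^{n+d+1}/p$. Then $\Mem(\lambda_{i})\geq p^{n}$ by Lemma \ref{Lemma_count}(i). As $i\rightarrow\infty$, we have $n\rightarrow\infty$ and $d/n\rightarrow0$, so $\log\lambda_{i}\sim\alpha n\log p$. The upper limit is therefore at least $1/\alpha$. Theorem \ref{Theorem_upper} gives the reverse inequality.
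\end{proof}

\begin{example}
\label{Example_three}Let $p=3$. For $u=1/3$ we have $9(1-r)\Phi_{u}(r)=4r-1$. The profile $c_{j}\propto4^{-j}$ thus has maximal memory, while $c_{j}\propto9^{-j}$ stores one bit. For $u=13/27$ we have $u_{1}=-5/9$, $u_{2}=1/3$ and
\[
81(1-r)\Phi_{u}(r)=72r^{3}-84r^{2}+40r-1.
\]
This polynomial changes sign between $3^{-4}$ and $3^{-3}$. Its root there gives a resonant exponent $\alpha\approx3.31$, between two exponents covered by Theorem \ref{Theorem_bit}.
\end{example}

\section{\label{Section_typical}Typical smooth kernels}

For $p=2$ and any positive coefficients $c_{j}$, the pattern $(-1)^{x_{n}}$ has margin $A_{n+1}>0$. By Lemma \ref{Lemma_lift}, the memory then tends to infinity. For odd $p$ and rapidly decreasing coefficients, this happens with probability zero. The decay that we require corresponds to an order $\alpha$ that grows like $\log j$ with the level $j$.

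\begin{theorem}
\label{Theorem_typical}Let $p$ be odd, and let $b_{j}>0$ satisfy $b_{j}\leq j^{-p-4}b_{j-1}$ for all large $j$. Choose the $c_{j}$ independently and uniformly in $[b_{j},2b_{j}]$, and divide them by their sum. Almost surely there are only finitely many frozen patterns. Consequently, almost surely the number of stable states is finite and independent of $\lambda$ for all large $\lambda$.
\end{theorem}

\begin{proof}
The kernel is bounded, so the last assertion follows from Proposition \ref{Prop_limit}. Normalization affects neither the frozen patterns nor the identities (\ref{Recursion}) and (\ref{Inclusion}). We therefore work with the independent variables $c_{j}$ before normalization.

For $j\geq0$ and $d\geq1$, let $V_{j,d}(m)$ be the union of the intervals $I_{j}(\sigma)$ over the patterns $\sigma$ of depth $d$ and mean $m$. Write $|\cdot|$ for Lebesgue measure, and put
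\[
M_{j,d}(t)=\{m;\ t\in V_{j,d}(m)\},\qquad\ell_{j,d}=\sum_{m}|V_{j,d}(m)|=\int_{\R}\#M_{j,d}(t)\,dt.
\]
By (\ref{Recursion}), the sets $V_{j,d}(m)+c_{j}m$ depend only on $c_{j+1},c_{j+2},\ldots$, and hence so does $\ell_{j,d}$. We show that $\ell_{0,d}$ decays faster than any exponential.

\emph{Step 1: averaging over one level.} Let $j,d\geq1$, and let $\mathbb{E}_{j}$ denote the average over $c_{j}$ alone. We claim that
\begin{equation}
\mathbb{E}_{j}\,\ell_{j-1,d+1}\leq(d+2)^{p-1}(1+\Sigma_{j,d})\,\ell_{j,d},\qquad\Sigma_{j,d}=\sum_{i=1}^{d}\frac{p^{pi}\,\ell_{j,i}}{b_{j}}.\label{Expectation}
\end{equation}
If $[\tau_{0},\ldots,\tau_{p-1}]$ has depth $d+1$, then all its entries have depth at most $d$, and one of them has depth $d$. Its mean is the average of their means. Thus (\ref{Recursion}) gives
\[
\ell_{j-1,d+1}\leq\int_{\R}\sum_{m\in M_{j,d}(t)}(\#W(t))^{p-1}\,dt,\qquad W(t)=\{\pm1\}\cup\bigcup_{i=1}^{d}M_{j,i}(t).
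\]
Let $F_{i}(t,m)$ be the number of $m^{\prime}\in M_{j,i}(t)$ with $|m^{\prime}-m|\geq p^{-i}$. The elements of $M_{j,i}(t)$ are odd multiples of $p^{-i}$, so $F_{i}(t,m)=0$ implies $\#M_{j,i}(t)\leq1$. Let $i_{0}$ be the largest $i\leq d$ with $F_{i}(t,m)>0$, or $i_{0}=0$ if there is none. The patterns of depth at most $i_{0}$ have only $p^{i_{0}}+1$ possible means. Hence $\#W(t)\leq p^{i_{0}}+1+d\leq(d+2)p^{i_{0}}$, and
\[
(\#W(t))^{p-1}\leq(d+2)^{p-1}\Bigl(1+\sum_{i=1}^{d}p^{(p-1)i}F_{i}(t,m)\Bigr).
\]
For measurable sets $U,U^{\prime}\subset\R$ and $m\neq m^{\prime}$, Fubini's theorem gives
\[
\int_{\R}|(U-cm)\cap(U^{\prime}-cm^{\prime})|\,dc=\frac{|U|\,|U^{\prime}|}{|m-m^{\prime}|}.
\]
Since the density of $c_{j}$ is at most $1/b_{j}$, it follows that
\[
\mathbb{E}_{j}\int_{\R}\sum_{m\in M_{j,d}(t)}F_{i}(t,m)\,dt=\sum_{|m-m^{\prime}|\geq p^{-i}}\mathbb{E}_{j}\,|V_{j,d}(m)\cap V_{j,i}(m^{\prime})|\leq\frac{p^{i}\,\ell_{j,d}\,\ell_{j,i}}{b_{j}}.
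\]
Together these inequalities prove (\ref{Expectation}).

\emph{Step 2: an almost sure recursion.} By (\ref{Expectation}) and Markov's inequality in the variable $c_{j}$, the inequality
\begin{equation}
\ell_{j-1,d+1}\leq\tfrac{1}{2}(j+d)^{p+3}(1+\Sigma_{j,d})\,\ell_{j,d}\label{Almost_sure}
\end{equation}
fails with probability $O((j+d)^{-4})$. This is summable over $j,d\geq1$. By the Borel--Cantelli lemma, almost surely (\ref{Almost_sure}) holds for all but finitely many pairs $(j,d)$.

Fix such a sample. Choose $J\geq2p^{p}e^{p+4}$ so that (\ref{Almost_sure}) and the hypothesis on $b_{j}$ hold whenever $j\geq J$. We prove by induction on $d$ that
\begin{equation}
\ell_{j,d}\leq(j+d)^{(p+3)d}\,b_{j+d}\leq\Bigl(\frac{e^{p+4}}{j+d}\Bigr)^{d}b_{j}\qquad\text{for all }j\geq J.\label{Induction}
\end{equation}
The second inequality always holds, because $b_{j+d}/b_{j}\leq(j!/(j+d)!)^{p+4}$ and $(j+d)!/j!\geq((j+d)/e)^{d}$. For $d=1$, the first follows from $\ell_{j,1}=2(p-1)A_{j+1}\leq8p\,b_{j+1}$. Suppose that (\ref{Induction}) holds for all depths up to $d$. Then $\Sigma_{j+1,d}\leq\sum_{i\geq1}(p^{p}e^{p+4}/J)^{i}\leq1$ for $j\geq J$, and (\ref{Almost_sure}) gives
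\[
\ell_{j,d+1}\leq(j+d+1)^{p+3}\,\ell_{j+1,d}\leq(j+d+1)^{(p+3)(d+1)}\,b_{j+d+1}.
\]
This proves (\ref{Induction}).

In particular, $\ell_{J,d}^{1/d}\rightarrow0$ as $d\rightarrow\infty$. If $\ell_{j,d}^{1/d}\rightarrow0$ for some $j\geq1$, then $\Sigma_{j,d}$ is bounded in $d$, and (\ref{Almost_sure}) shows that $\ell_{j-1,d}^{1/d}\rightarrow0$. After $J$ steps we obtain $\ell_{0,d}^{1/d}\rightarrow0$.

\emph{Step 3: the root of the tree.} Fix $c_{1},c_{2},\ldots$ with $\ell_{0,d}^{1/d}\rightarrow0$. A frozen pattern of depth $d$ and mean $m$ exists exactly when $c_{0}m$ belongs to $V_{0,d}(m)+c_{0}m$, and this set does not depend on $c_{0}$. Since $p$ is odd, $|m|\geq p^{-d}$. The probability over $c_{0}$ that some frozen pattern has depth $d$ is therefore at most $p^{d}\ell_{0,d}/b_{0}$. This is summable, so almost surely the frozen patterns have bounded depth. There are only finitely many patterns of each depth.
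\end{proof}

\section{\label{Section_discussion}Discussion, conjectures and open problems}

\subsection{The profile $2^{-j}$}
The experiments of \cite[Section 9.2]{Z} use a truncation of the profile $c_{j}\propto2^{-j}$, with at most nine neurons and $\lambda\leq30$. Without truncation, this is the power-law kernel of order $\log_{p}2$, which Theorem \ref{Theorem_maximal} covers for every prime. Its memory has exact order $(\lambda/\log\lambda)^{\log_{2}p}$. For this profile, the suppression of stable states seen in those experiments does not prevent unbounded memory. For the profile $p^{-2j}$ with $p$ odd, the suppression is complete at every coupling.

\subsection{Typical exponents}
Theorem \ref{Theorem_resonance}(iii) resembles the construction of Liouville numbers, and it says nothing about almost every $\alpha$. Theorem \ref{Theorem_typical} suggests the following statement.

\begin{conjecture}
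For every odd prime $p$ there is $\alpha_{0}(p)$ such that, for almost every $\alpha>\alpha_{0}(p)$, the power-law kernel of order $\alpha$ has only finitely many frozen patterns.
\end{conjecture}

Our argument does not prove this. It uses an independent parameter at each level. It also loses a polynomial factor at each step of (\ref{Almost_sure}), and geometric decay cannot absorb that loss.

\subsection{Further open problems}
\begin{enumerate}
\item Determine the growth of the memory for odd $p$ and $\alpha=1$, where the kernel has a logarithmic singularity.
\item For $\alpha<1$, Theorem \ref{Theorem_upper} counts sign patterns, and we have not excluded that several stable states share a sign. Decide whether the same bound holds for the logarithm of the number of stable states.
\item Decide whether $\Mem(\lambda)=\lambda^{\theta+o(1)}$ can occur for a power-law kernel with $0<\theta<1/\alpha$.
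\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Agliari}E. Agliari, A. Barra, A. Galluzzi, F. Guerra, D. Tantari, F. Tavani. Meta-stable states in the hierarchical Dyson model drive parallel processing in the hierarchical Hopfield network. arXiv:1407.5176.

\bibitem{Bates-Chmaj}P. W. Bates, A. Chmaj. An integrodifferential model for phase transitions: stationary solutions in higher space dimensions. J. Stat. Phys. 95 (1999), 1119--1139.

\bibitem{Casten-Holland}R. G. Casten, C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. J. Differential Equations 27 (1978), 266--273.

\bibitem{CES}F. Comets, Th. Eisele, M. Schatzman. On secondary bifurcations for some nonlinear convolution equations. Trans. Amer. Math. Soc. 296 (1986), 661--702.

\bibitem{Dyson}F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. Comm. Math. Phys. 12 (1969), 91--107.

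\bibitem{dHJ}F. den Hollander, O. Jovanovski. Metastability on the hierarchical lattice. arXiv:1611.04912.

\bibitem{Hopfield}J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. Proc. Natl. Acad. Sci. USA 81 (1984), 3088--3092.

\bibitem{Matano}H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. Publ. Res. Inst. Math. Sci. 15 (1979), 401--454.

\bibitem{Renyi}A. R\'{e}nyi. Representations for real numbers and their ergodic properties. Acta Math. Acad. Sci. Hungar. 8 (1957), 477--493.

\bibitem{SKR}V. Spirin, P. L. Krapivsky, S. Redner. Freezing in Ising ferromagnets. arXiv:cond-mat/0105037.

\bibitem{Taibleson}M. H. Taibleson. Fourier analysis on local fields. Princeton University Press, 1975.

\bibitem{WMW}F. R. Waugh, C. M. Marcus, R. M. Westervelt. Fixed-point attractors in analog neural computation. Phys. Rev. Lett. 64 (1990), 1986--1989.

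\bibitem{Z-reaction}W. A. Z\'{u}\~{n}iga-Galindo. Non-Archimedean reaction-ultradiffusion equations and complex hierarchic systems. arXiv:1604.06471.

\bibitem{Z}W. A. Z\'{u}\~{n}iga-Galindo. Critical organization of $p$-adic deep neural networks. arXiv:2601.19070.

\end{thebibliography}
\end{document}
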